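# Convergence rates of the fixed-point iteration for the matrix equations $X\pm A^*X^{-1}A=I$ without normality

Claude

*Autonomous unpublished manuscript*

## Abstract

Ivanov, Hasanov and Uhlig proposed to start the fixed-point iteration for $X\pm A^*X^{-1}A=I$ from a matrix $\beta I$ determined by $\|A\|$. For the plus equation this requires $\|A\|\le\frac12$. Fital and Guo found the resulting rate of convergence for normal $A$. We find it for every nonzero $A$ for which $\beta$ is defined. Their improved rate holds if $\rho(A)=\|A\|$, and otherwise the rate is not improved at all. This follows from two-sided error bounds that hold at every step, with constants independent of the dimension. For the plus equation the constants are best possible. The bounds also quantify the behaviour for nearly normal matrices. For every plus equation with a positive definite solution, we then characterize the Hermitian initial matrices whose iterates stay positive definite and converge linearly to the maximal solution. It follows that a scalar initial matrix gives linear convergence for a dense set of the complex critical equations.

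## 1 Introduction

Let $A\in\mathbb C^{n\times n}$ be nonzero. This paper is about the plus equation
$$X+A^*X^{-1}A=I \tag{1}$$
and the minus equation
$$X-A^*X^{-1}A=I. \tag{2}$$
To treat them together, we put $s=1$ for (1) and $s=-1$ for (2). Inequalities between Hermitian matrices refer to the positive semidefinite order, $\|\cdot\|$ is the spectral norm, and $\rho(\cdot)$ is the spectral radius.

Equation (2) always has a positive definite solution, and we assume throughout that (1) has one. The maximal positive definite solution is denoted by $X_L$. We put
$$S=X_L^{-1}A,\qquad \rho=\rho(S),$$
and let $\mu$ be the largest modulus below $\rho$ of an eigenvalue of $S$ ($\mu=0$ if there is none). One always has $\rho\le1$. The *critical* case $\rho=1$ occurs only for (1).

The simplest method for computing $X_L$ is the following.

**Algorithm 1** *Choose a Hermitian $X_0$ and compute*
$$X_{k+1}=I-sA^*X_k^{-1}A,\qquad k=0,1,\ldots.$$

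Its error and its rate of convergence are
$$E_k=X_L-X_k,\qquad r=\limsup_{k\to\infty}\|E_k\|^{1/k},$$
and the convergence is called linear if $r<1$. For $X_0=I$, Guo and Lancaster [10] proved $r\le\rho^2$, and the iteration is typically slow when $\rho$ is near 1. One remedy is to change the method. Meini's algorithm [12] converges quadratically when $\rho<1$ and at least linearly when $\rho=1$ [3]. Eigenvalue shifts are considered in [4].

Another remedy is to change $X_0$. Let $\sigma=\|A\|$, and suppose $\sigma\le\frac12$ for (1). Define
$$\beta=\frac{1+\sqrt{1-4s\sigma^2}}2,\qquad \tau=\frac\sigma\beta,\qquad\text{so that}\quad \beta(1+s\tau^2)=1,\quad 0<\tau\le1. \tag{3}$$
The choice $X_0=\beta I$ is due to Ivanov, Hasanov and Uhlig [11]. The main result of Fital and Guo [9] is that it gives $r=\mu^2$ when $A$ is normal. Their proof diagonalizes all iterates simultaneously. For nearly normal and general matrices they give experiments and informal arguments. We know of no later determination of the rate for this initial matrix.

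In Section 3 we remove the normality assumption. For both equations, whenever $\beta$ is defined, $X_0=\beta I$ gives
$$r=\begin{cases}\mu^2&\text{if }\rho(A)=\|A\|,\\ \rho^2&\text{if }\rho(A)<\|A\|.\end{cases}$$
More precisely, we bound $\|E_k\|$ above and below, for every $k$, by multiples of
$$\Delta_k=\|S^{*k}(\tau^2I-S^*S)S^k\|,$$
with factors that do not depend on $n$. This gives the exact order of the error. For $A$ near a noncritical normal matrix, it shows that the slow component of the error has a small coefficient.

In Section 4 we drop the restriction $\sigma\le\frac12$ and allow other initial matrices with positive definite iterates. For (1) we determine exactly which of them give linear convergence, with no assumption on the Jordan structure of $S$. For both equations we show that at most one matrix $\gamma I$ gives $r<\rho^2$. For each value $\rho>0$, including $\rho=1$, one does exist for a dense set of complex matrices $A$. In [9, Section 4] a significant gain from a scalar initial matrix was thought unlikely for general non-normal $A$, although an instance was found by trial and error in [9, Example 4].

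Some of our tools come from the theory of Riccati equations. Closed formulas for the error in terms of a Gramian and a dual equation are known there. See Del Moral and Horton [5, Theorem 1.3 and Corollaries 1.2, 1.4], whose hypotheses exclude the critical case. Formula (7) and Lemma 4 below are of this type, and we claim no novelty for them. Convergence in critical cases was studied by de Souza, Gevers and Goodwin [6]. For the Riccati differential equation, Callier and Winkin [2] characterized it by a condition on the initial matrix. Theorem 12 is in the same spirit, but characterizes *linear* convergence.

## 2 Preliminaries

We use the following known facts.

**Theorem 1**

*(i) [7], see also [10]. Equation (1) has a positive definite solution if and only if $I+zA+z^{-1}A^*$ is positive semidefinite for $|z|=1$ and its determinant is not identically zero. In that case the iterates from $X_0=I$ decrease to $X_L$, and $X_L$ is the only positive definite solution with $\rho(X^{-1}A)\le1$.*

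*(ii) [8], see also [9, Section 1]. Equation (2) has exactly one positive definite solution. It satisfies $\rho<1$, and the iterates converge to it for every $X_0>0$.*

*(iii) [11]. If $\sigma\le\frac12$, then (1) has a positive definite solution, and the iterates from $X_0=\beta I$ increase to $X_L$.*

The result to be improved is the following.

**Theorem 2** [9, Theorems 5 and 8] *If $A$ is normal, with $\sigma\le\frac12$ for (1), then $X_0=\beta I$ gives $r=\mu^2$.*

By Theorem 1, the dual equation $Y+sAY^{-1}A^*=I$ also has a maximal positive definite solution $Y_L$. Put
$$T=Y_L^{-1}A^*,\qquad Z=I-Y_L=sAT=sT^*Y_LT,$$
$$W=X_L-Z,\qquad N_k=X_k-Z=W-E_k.$$
Thus $\rho(T)\le1$. Replacing $A$ by $A^*$ interchanges $S$ and $T$ and leaves $W=X_L+Y_L-I$ unchanged.

As long as the iterates are invertible, direct multiplication gives
$$E_{k+1}=sS^*E_kX_k^{-1}A=sS^*(E_k+E_kX_k^{-1}E_k)S, \tag{4}$$
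which is the error recursion of [10], and
$$N_kX_k^{-1}A=T^*N_{k+1},\qquad WS=T^*W,\qquad X_L^{-1}W=I-sST. \tag{5}$$
Let $G_k=\sum_{j=0}^{k-1}s^jS^jX_L^{-1}S^{*j}$. Since $S^*W=WT$, we have
$$G_kW=\sum_{j=0}^{k-1}s^jS^j(I-sST)T^j=I-s^kS^kT^k. \tag{6}$$

Next put $\Phi_k=(X_0^{-1}A)\cdots(X_{k-1}^{-1}A)$. By (4), $E_k=s^kS^{*k}E_0\Phi_k$. Also $(I-G_kE_0)\Phi_k=S^k$, the induction step being
$$(I-G_{k+1}E_0)\Phi_{k+1}=S^k(I-X_L^{-1}E_k)X_k^{-1}A=S^{k+1}.$$
Hence, whenever the inverse exists,
$$E_k=s^kS^{*k}E_0(I-G_kE_0)^{-1}S^k. \tag{7}$$

**Lemma 3** *For (1), suppose $X_k>0$. Then $N_k$ and $N_{k+1}$ have the same inertia, and $T$ maps $\ker N_k$ bijectively onto $\ker N_{k+1}$.*

PROOF. The two Schur complements of $\begin{bmatrix}X_k&A\\A^*&Y_L\end{bmatrix}$ are $N_k$ and $N_{k+1}$. The kernel of this matrix equals both $\{(z,-Tz):N_kz=0\}$ and $\{(-X_k^{-1}Ay,y):N_{k+1}y=0\}$. □

**Lemma 4** *For either equation, let $\rho<1$. Then $W>0$. If $X_0>0$ and $N_0>0$, then $X_k>0$ and $N_k>0$ for all $k$, and the matrices*
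$$M_k=WN_k^{-1}W-W=E_kN_k^{-1}W=E_k+E_kN_k^{-1}E_k \tag{8}$$
*satisfy $M_k=s^kS^{*k}M_0S^k$. Moreover, $\|E_k\|=(1+o(1))\|M_k\|$.*

PROOF. For (2) we have $W\ge I$, $Z\le0$ and $X_k>0$, so $N_k>0$. For (1), formula (6) gives $W^{-1}=\lim G_k>0$. Since $Z\ge0$, the positivity of $X_k$ and $N_k$ follows by induction from Lemma 3.

By (5), $X_k^{-1}AN_{k+1}^{-1}=N_k^{-1}T^*$. So (4) gives
$$M_{k+1}=sS^*E_kX_k^{-1}AN_{k+1}^{-1}W=sS^*E_kN_k^{-1}T^*W=sS^*M_kS.$$
Thus $M_k\to0$ and $N_k=W(M_k+W)^{-1}W\to W$. Finally, $E_k=M_kW^{-1}N_k$. □

From here to the end of Section 3, we take $X_0=\beta I$ and assume $\sigma\le\frac12$ for (1). The equation $X_L+sS^*X_LS=I$ and (3) give
$$E_0+sS^*E_0S=s\beta(\tau^2I-S^*S). \tag{9}$$

**Lemma 5** *We have $\rho\le\tau$, with equality if and only if $\rho(A)=\|A\|$. If $Su=\lambda u$ and $|\lambda|=\tau$, then $S^*u=\bar\lambda u$ and $X_Lu=\beta u$.*

PROOF. Let $Su=\lambda u$ with $\|u\|=1$. Then $(1+s|\lambda|^2)u^*X_Lu=1$ and $u^*Au=\lambda u^*X_Lu$. Therefore
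$$\frac{|\lambda|}{1+s|\lambda|^2}=|u^*Au|\le\sigma=\frac{\tau}{1+s\tau^2}.$$
The function $x/(1+sx^2)$ is strictly increasing on $[0,1]$ for $s=1$ and on $[0,1)$ for $s=-1$. So $|\lambda|\le\tau$.

If $|\lambda|=\tau$, then $a=u^*Au=\lambda\beta$ has modulus $\|A\|$. Equality in the Cauchy–Schwarz inequality gives $Au=au$ and $A^*u=\bar au$. Hence $\rho(A)=\|A\|$, $X_Lu=\lambda^{-1}Au=\beta u$, and $S^*u=A^*u/\beta=\bar\lambda u$.

Conversely, let $Au=au$ with $|a|=\sigma$. Again $A^*u=\bar au$, and induction gives $X_ku=\beta u$ for all $k$. In the limit, $X_Lu=\beta u$ and $Su=(a/\beta)u$. □

Let $\eta$ be the largest modulus below $\tau$ of an eigenvalue of $S$ ($\eta=0$ if there is none). Then $\eta<1$, and Lemma 5 gives
$$\eta=\mu\ \text{ if }\rho(A)=\|A\|,\qquad \eta=\rho\ \text{ otherwise}. \tag{10}$$
When $\eta>0$, let $m$ be the largest size of a Jordan block of $S$ for an eigenvalue of modulus $\eta$. We write $a_k\asymp b_k$ if $cb_k\le a_k\le Cb_k$ with $c,C>0$ independent of $k$.

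**Lemma 6** *Every eigenvalue $\lambda$ of $S$ satisfies*
$$\Delta_k\ge(\tau^2-|\lambda|^2)|\lambda|^{2k}. \tag{11}$$
*If $\eta>0$, then $\Delta_k\asymp k^{2m-2}\eta^{2k}$ for $k\ge1$. If $\eta=0$, then $\Delta_k=0$ for $k\ge n$.*

PROOF. For (11), evaluate the Hermitian form defining $\Delta_k$ at a unit eigenvector.

Let $\mathcal U$ be the span of the eigenvectors of $S$ for eigenvalues of modulus $\tau$. By Lemma 5, $\mathcal U$ is invariant under $S$ and $S^*$, and $\tau^2I-S^*S$ vanishes on it. The restriction $S_2$ of $S$ to $\mathcal U^\perp$ has spectral radius $\eta$, and
$$\Delta_k\le(\tau^2+\|S\|^2)\|S_2^k\|^2.$$
This proves the upper bound and the assertion for $\eta=0$.

If $\eta>0$, choose $\lambda$ of modulus $\eta$ and $x$ such that $u=(S-\lambda I)^{m-1}x$ is a unit eigenvector for $\lambda$. Then $S^kx=\binom{k}{m-1}\lambda^{k-m+1}(u+O(1/k))$, so
$$\Delta_k\|x\|^2\ge\binom{k}{m-1}^2\eta^{2(k-m+1)}\big(\tau^2-\eta^2+O(1/k)\big).$$
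This gives the lower bound for large $k$, and (11) covers the remaining $k$. □

## 3 Convergence analysis for the general case

For Hermitian $H$ we write $|H|_k=\|S^{*k}HS^k\|$. This seminorm is monotone on positive semidefinite matrices, and
$$|S^{*j}HS^j|_k\le\|S^j\|^2|H|_k. \tag{12}$$
We also put
$$P=s(E_0+S^*E_0S).$$

### 3.1 The plus equation

We first bound the error at every step. The critical case is included.

**Theorem 7** *For (1), let $0<\|A\|\le\frac12$ and $X_0=\beta I$. Put $c_k=1+\tau^2+\cdots+\tau^{2k}$. Then for all $k\ge0$,*
$$S^{*k}E_0S^k\le E_k\le c_k\,S^{*k}E_0S^k \tag{13}$$
*and*
$$\beta^2\Delta_k\le\|E_k\|\le\beta c_k\Delta_k. \tag{14}$$
*For each $k\ge1$ and each value of $\|A\|$, both constants in (14) are the best possible ones independent of $n$.*

PROOF. Let $y_k=\beta c_{k+1}/c_k$. By (3), $y_0=1$ and $y_{k+1}=1-\sigma^2/y_k$. Let $V_k$ be the iterates of Algorithm 1 with $V_0=I$. Induction gives $V_k\ge y_kI$, and Theorem 1 gives $\beta I\le X_k\le X_L\le V_k$. We have
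$$V_{k+1}-X_{k+1}=A^*X_k^{-1}(V_k-X_k)V_k^{-1}A,\qquad \frac{\sigma^2(y_k-\beta)}{\beta y_k}=y_{k+1}-\beta.$$
So $\|V_k-X_k\|\le y_k-\beta$ by induction, and hence $\|E_k\|\le y_k-\beta$.

Since $0\le E_kX_k^{-1}E_k\le\beta^{-1}\|E_k\|E_k$, recursion (4) yields
$$S^*E_kS\le E_{k+1}\le(1+\beta^{-1}\|E_k\|)\,S^*E_kS. \tag{15}$$
The factor on the right is at most $y_k/\beta=c_{k+1}/c_k$. This proves (13).

By (9), $|P|_k=\beta\Delta_k$. Since $E_0\ge0$ and $\|S\|\le\sigma/\beta=\tau$,
$$|E_0|_k\le|P|_k\le(1+\tau^2)|E_0|_k=\beta^{-1}|E_0|_k.$$
Together with (13), this proves (14).

To see that the upper bound is attained, take an orthonormal basis $e_0,\ldots,e_k$ of $\mathbb C^{k+1}$, and let $Ae_0=0$ and $Ae_j=\sigma e_{j-1}$. Then
$$X_L=\operatorname{diag}(y_0,\ldots,y_k),\qquad X_k=\operatorname{diag}(y_0,\ldots,y_{k-1},\beta).$$
Thus $\|E_k\|=\beta\tau^{2k+2}/c_k$. Also $\|S^k\|=\tau^k/c_k$ and $S^{k+1}=0$, so $\Delta_k=\tau^{2k+2}/c_k^2$.

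For the lower bound, take $A=\operatorname{diag}(\sigma,a)$ and let $a\uparrow\sigma$ with $k$ fixed. Then $S=\operatorname{diag}(\tau,\lambda)$ with $\lambda\to\tau$, the first diagonal entry of every $E_j$ is zero, and $E_0\to0$. By (15) and (9),
$$\|E_k\|=(1+o(1))\lambda^{2k}\|E_0\|,\qquad \beta\Delta_k=(1+\lambda^2)\lambda^{2k}\|E_0\|.$$
Hence $\|E_k\|/\Delta_k\to\beta^2$. □

Our main result for the plus equation follows.

**Theorem 8** *For (1), let $0<\|A\|\le\frac12$ and $X_0=\beta I$. If $\eta>0$, then*
$$\|E_k\|\asymp k^{2m-2}\eta^{2k},\qquad k\ge1,$$
*with constants depending on $A$. If $\eta=0$, then $X_n=X_L$. In particular, the convergence is always linear, with $r=\mu^2$ if $\rho(A)=\|A\|$ and $r=\rho^2$ otherwise.*

PROOF. Since $c_k\le k+1$ and $\eta<1$, Lemma 6 and (14) show that $\sum\|E_k\|<\infty$. By (15), we may therefore replace $c_k$ in (13) and (14) by the convergent product $\prod_j(1+\beta^{-1}\|E_j\|)$. So $\|E_k\|\asymp\Delta_k$. Now apply Lemma 6 and (10). □

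### 3.2 The minus equation

Here $E_0$ may be indefinite, so the preceding argument does not apply. For instance, $A=\begin{bmatrix}0&\sigma\\0&0\end{bmatrix}$ has $X_L=\operatorname{diag}(1,1+\sigma^2)$, while $1<\beta<1+\sigma^2$. We use instead the inequality $X_1\le X_0$, which holds for every $A$.

**Theorem 9** *For (2), let $A\ne0$ and $X_0=\beta I$. Then $P\ge0$, and*
$$\|E_k\|\asymp|P|_k\asymp\Delta_k,\qquad k\ge0, \tag{16}$$
*with constants depending only on an upper bound for $\|A\|$.*

*Consequently, if $\eta>0$ then $\|E_k\|\asymp k^{2m-2}\eta^{2k}$ for $k\ge1$, with constants depending on $A$. If $\eta=0$ then $X_n=X_L$. The rate is $r=\mu^2$ if $\rho(A)=\|A\|$ and $r=\rho^2$ otherwise.*

PROOF. In the proof of (16), all constants depend only on an upper bound for $\sigma$.

The matrices $X_k$, $X_L$, $Y_L$ lie between $I$ and $(1+\sigma^2)I$. So $W$ and $N_k$ lie between $I$ and $(1+2\sigma^2)I$, and Lemma 4 gives
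$$\|E_k\|\asymp\|M_k\|=|M_0|_k. \tag{17}$$
With $q=\sigma^2/(1+\sigma^2)$ we have $S^*X_LS=X_L-I\le qX_L$. Hence $\|S^j\|^2\le(1+\sigma^2)q^j$ and $\sum_j\|S^j\|^2\le(1+\sigma^2)^2$. If $H'=H\pm S^*HS$, then $H=\sum_j(\mp1)^jS^{*j}H'S^j$. By (12), therefore,
$$|H\pm S^*HS|_k\asymp|H|_k\qquad\text{for all Hermitian }H. \tag{18}$$

Now $X_1=I+A^*A/\beta\le\beta I=X_0$, so $N_1\le N_0$ and
$$Q:=-(M_0+S^*M_0S)=M_1-M_0=W(N_1^{-1}-N_0^{-1})W\ge0.$$
Let $F=E_0N_0^{-1}E_0\ge0$. By (8), $E_0=M_0-F$, and so
$$P=Q+F+S^*FS\ge Q\ge0. \tag{19}$$

We claim that $|F|_k\le C|Q|_k$. From $M_0=-\sum_j(-1)^jS^{*j}QS^j$ we get
$$\|M_0S^k\|\le(1+\sigma^2)^2\|QS^k\|.$$
Since $Q\ge0$, we have $\|QS^k\|^2\le\|Q\|\,|Q|_k$, and $\|Q\|\le(1+2\sigma^2)^2$. Finally, (8) gives $F=M_0W^{-1}N_0W^{-1}M_0$, so $|F|_k\le(1+2\sigma^2)\|M_0S^k\|^2$. This proves the claim.

By the claim, (12) and (19), $|P|_k\asymp|Q|_k$. Using (17), (18) and (9), we obtain
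$$\|E_k\|\asymp|M_0|_k\asymp|Q|_k\asymp|P|_k\asymp|E_0|_k\asymp|E_0-S^*E_0S|_k=\beta\Delta_k.$$
This is (16). The remaining assertions follow from Lemma 6 and (10). □

A normal matrix satisfies $\rho(A)=\|A\|$, so Theorems 8 and 9 contain Theorem 2.

### 3.3 Nearly normal matrices

By Theorems 8 and 9, the rate returns to $\rho^2$ under any perturbation that makes $\rho(A)<\|A\|$, however small. The next result explains why fast convergence is nevertheless observed in [9, Examples 2 and 6].

**Theorem 10** *Let $A_0\ne0$ satisfy $\rho(A_0)=\|A_0\|$, with $\|A_0\|<\frac12$ for (1). Let $\eta_0,\tau_0$ be the values of $\eta,\tau$ at $A_0$, and fix $\theta\in(\eta_0,\tau_0)$. There are $\delta_0,c,C>0$ such that the following holds for all $k\ge0$ whenever $\delta=\|A-A_0\|\le\delta_0$. Here $X_0=\beta I$, and $\beta,\tau,\rho$ are those of $A$.*

*(i) We have $\|E_k\|\le C\big(\delta(\rho+C\delta)^{2k}+\theta^{2k}\big)$.*

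*(ii) If the largest singular value of $A_0$ is simple, then $0\le\tau-\rho\le C\delta^2$ and*
$$c(\tau-\rho)\rho^{2k}\le\|E_k\|\le C\big((\tau-\rho)\rho^{2k}+\theta^{2k}\big).$$

PROOF. At $A_0$ we have $\rho=\tau_0<1$, so the derivative $H\mapsto H-sS^*HS$ of the equation is invertible. By the implicit function theorem and the uniqueness statements in Theorem 1, $X_L$ and $S$ are real analytic in $A$ near $A_0$. Also $\beta$ and $P$ are Lipschitz there. Theorems 7 and 9 give, uniformly near $A_0$,
$$\|E_k\|\le C|P|_k=C\|P^{1/2}S^k\|^2.$$
Let $\Pi$ be the spectral projector of $S$ for the eigenvalues outside the circle $|z|=\theta$. It is real analytic in $A$, and the Cauchy integral over this circle gives $\|S^k(I-\Pi)\|\le C\theta^k$. Thus
$$\|E_k\|\le C\big(\|P^{1/2}S^k\Pi\|^2+\theta^{2k}\big). \tag{20}$$

At $A_0$, the range of $\Pi$ is the space $\mathcal U$ in the proof of Lemma 6. By Lemma 5, $P$ vanishes on $\mathcal U$ and $S/\tau_0$ is isometric there. For nearby $A$, every unit vector $x\in\operatorname{ran}\Pi$ is within $O(\delta)$ of $\mathcal U$. Hence $x^*Px=O(\delta)$ and $\|Sx\|=\tau_0+O(\delta)$. Taking for $x$ a dominant eigenvector gives $\rho=\tau_0+O(\delta)$. Since $\operatorname{ran}\Pi$ is invariant under $S$, (i) follows from (20).

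In case (ii), $\dim\mathcal U=1$, because $A_0^*A_0=\|A_0\|^2I$ on $\mathcal U$. So both $\rho$ and $\tau$ are real analytic near $A_0$. The function $\tau-\rho$ is nonnegative by Lemma 5 and vanishes at $A_0$. It is therefore $O(\delta^2)$. For the unit eigenvector $u$ spanning $\operatorname{ran}\Pi$, (9) gives
$$u^*Pu=\beta\,\frac{1+\rho^2}{1+s\rho^2}\,(\tau^2-\rho^2).$$
The upper bound now follows from (20). The lower bound follows from (11), (14) and (16). □

## 4 Convergence improvement by other initial matrices

We now allow any Hermitian $X_0$, and we no longer assume $\|A\|\le\frac12$. We call $X_0$ *admissible* if $X_k>0$ for all $k\ge0$. For (2), every $X_0>0$ is admissible.

In this section $\Pi$ denotes the spectral projector of $T$ for its eigenvalues on the unit circle. Thus $\mathcal T=\ker\Pi$ is the spectral subspace of $T$ for the open unit disc. The symbol $e^{o(k)}$ stands for a positive sequence whose $k$th root tends to 1. The norms $\|S^k\|$, $\|T^k\|$ and $\|(T|_{\operatorname{ran}\Pi})^{-k}\|$ grow at most polynomially.

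For (1), let $Y_0=I$ and $Y_{k+1}=I-AY_k^{-1}A^*$, and put $R_k=Y_{k-1}-Y_L$ for $k\ge1$. By Theorem 1, $R_k$ decreases to $0$.

**Lemma 11** *For (1), the following statements hold.*

*(i) $G_k^{-1}=W+R_k$.*

*(ii) $R_k\ge e^{o(k)}\Pi^*\Pi$.*

*(iii) $\ker W=\operatorname{ran}\Pi$, and this is also the spectral subspace of $S$ for the unit circle. The eigenvalues of $S$ and $T$ have the same moduli, counted with multiplicity.*

PROOF. (i) The assertion is $G_k^{-1}=X_L+Y_{k-1}-I$, which holds for $k=1$. We have $G_{k+1}=X_L^{-1}+SG_kS^*$ and $S^*X_LS=I-X_L$. The Sherman–Morrison–Woodbury formula gives the induction step:
$$G_{k+1}^{-1}=X_L-A(G_k^{-1}+I-X_L)^{-1}A^*=X_L-AY_{k-1}^{-1}A^*=X_L+Y_k-I.$$

(ii) Let $B_k=Y_L^{-1/2}R_kY_L^{-1/2}$. Then
$$R_{k+1}=A(Y_L^{-1}-Y_{k-1}^{-1})A^*=T^*Y_L^{1/2}B_k(I+B_k)^{-1}Y_L^{1/2}T\ge\frac{T^*R_kT}{1+\|B_k\|}.$$
Since $R_1=T^*Y_LT$ and $B_k\to0$, we get $R_k\ge e^{o(k)}T^{*k}T^k$. It remains to note that
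$$\|\Pi x\|\le\|(T|_{\operatorname{ran}\Pi})^{-k}\|\,\|\Pi\|\,\|T^kx\|.$$

(iii) By (i), $0\le W\le G_k^{-1}$, so $WG_kW\le W$. Hence $\sum_jWS^jX_L^{-1}S^{*j}W$ converges, and $WS^j\to0$.

Let $x$ lie in the spectral subspace of $S$ for the unit circle. Then $WS^jx=\sum_ip_i(j)\lambda_i^j$, with vector polynomials $p_i$ and distinct $\lambda_i$ of modulus 1. Such a sequence tends to zero only if it vanishes identically. So $Wx=0$. By symmetry, $\operatorname{ran}\Pi\subseteq\ker W$.

If $Wx=0$, then $x=S^kT^kx$ by (6). For $x\in\mathcal T$ this forces $x=0$. Thus $\ker W=\operatorname{ran}\Pi$, and the statement for $S$ follows by symmetry.

Finally, $WT=S^*W$ shows that $T|_{\mathcal T}$ is similar to the restriction of $S^*$ to $\operatorname{ran}W=(\ker W)^\perp$. That space is the spectral subspace of $S^*$ for the open disc. This gives the statement about moduli. □

**Theorem 12** *Suppose (1) has a positive definite solution, and let $X_0$ be Hermitian. Then $X_0$ is admissible and $X_k$ converges linearly to $X_L$ if and only if*
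$$X_0\ge Z\qquad\text{and}\qquad\ker(X_0-Z)\oplus\mathcal T=\mathbb C^n. \tag{21}$$
*If (21) holds and $\rho=1$, then $r\le\mu$.*

PROOF. Let $\mathcal K_k=\ker N_k$. We first consider the weaker condition
$$N_0\ge0,\qquad\mathcal K_0\cap\mathcal T=\{0\}. \tag{22}$$

*Step 1: (22) implies admissibility.* Suppose $N_k\ge0$ and $\mathcal K_k\cap\mathcal T=\{0\}$. Since $\ker T\subseteq\mathcal T$, we have $X_k=N_k+T^*Y_LT>0$. By Lemma 3, $N_{k+1}\ge0$ and $\mathcal K_{k+1}=T\mathcal K_k$. Since $Tz\in\mathcal T$ implies $z\in\mathcal T$, we also have $\mathcal K_{k+1}\cap\mathcal T=\{0\}$. The claim follows by induction.

*Step 2: admissibility and convergence to $X_L$ imply (22).* If $X_{j+1}>I-Y_i$, then $Y_i>A^*X_j^{-1}A$. Taking Schur complements gives $X_j>AY_i^{-1}A^*=I-Y_{i+1}$. Starting from $X_k>0=I-Y_0$, we reach $X_0>I-Y_k$. Letting $k\to\infty$ gives $N_0\ge0$.

Suppose $0\ne z\in\mathcal K_0\cap\mathcal T$. By Lemma 3, the vectors $T^kz/\|T^kz\|$ are defined and lie in $\mathcal K_k\cap\mathcal T$. Since $N_k\to W$, they accumulate at a unit vector of $\ker W\cap\mathcal T$. This contradicts Lemma 11(iii).

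*Step 3: the error under (22).* We assume (22) for the rest of the proof. Then $N_0+\Pi^*\Pi>0$, so Lemma 11(ii) gives $H_k:=N_0+R_k\ge e^{o(k)}I$. Put $W_k=W+R_k=G_k^{-1}$. Then $E_0=W_k-H_k$ and $I-G_kE_0=G_kH_k$. By (7),
$$E_k=S^{*k}L_kS^k,\qquad L_k=W_kH_k^{-1}W_k-W_k,\qquad\|L_k\|\le e^{o(k)}. \tag{23}$$

*Step 4: if $\mathcal K_0+\mathcal T=\mathbb C^n$, the convergence is linear.* Let $\nu$ be the largest modulus below 1 of an eigenvalue of $S$, or equivalently of $T$ ($\nu=0$ if there is none). We show that $\limsup\|E_kx\|^{1/k}\le\nu$ for all $x$. For $x$ in the spectral subspace of $S$ for the open disc, this follows from (23).

By Lemma 11(iii), it remains to consider $x\in\ker W=\operatorname{ran}\Pi$. The projector $\Pi$ maps $\mathcal K_0$ bijectively onto $\operatorname{ran}\Pi$. So there are $z_k\in\mathcal K_0$, of polynomially bounded norm, with $\Pi T^kz_k=x$. Write $T^kz_k=x+v_k$, where $v_k=T^k(I-\Pi)z_k$. Then $\limsup\|v_k\|^{1/k}\le\nu$. Since $Wx=0$ and $N_kT^kz_k=0$,
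$$E_kx=-N_kx=N_kv_k.$$
The $N_k$ are bounded, because $0<X_k\le I$ for $k\ge1$. Hence $r\le\nu<1$. When $\rho=1$ we have $\nu=\mu$.

*Step 5: if $\mathcal K_0+\mathcal T\ne\mathbb C^n$, then $r\ge1$.* Since $\ker W+\mathcal T=\mathbb C^n$, there is $u\in\ker W$ outside $\mathcal K_0+\mathcal T$. Then $W_ku=R_ku$. Completing the square, as in the formula for the parallel sum [1], gives
$$\begin{aligned}-u^*L_ku&=u^*R_ku-u^*R_k(N_0+R_k)^{-1}R_ku\\&=\min_x\big[x^*N_0x+(u-x)^*R_k(u-x)\big]\\&\ge e^{o(k)}\min_x\big[x^*N_0x+\|\Pi(u-x)\|^2\big].\end{aligned}$$
The last minimum is that of a least squares problem, so it is attained. It is positive by the choice of $u$. By (6), $u=S^kT^ku$, so $u^*L_ku=(T^ku)^*E_k(T^ku)$. Therefore $\|E_k\|\ge e^{o(k)}$. □

In [9, Section 4], faster convergence is obtained by making $X_0$ agree with $X_L$ on the dominant invariant subspace of $S$. Condition (21) does not require such agreement, and this leaves room for scalar initial matrices. Call $\gamma$ *accelerating* if $\gamma I$ is admissible and gives $r<\rho^2$.

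**Theorem 13** *Consider (2), or (1) with a positive definite solution, and let $\rho>0$.*

*(i) There is at most one accelerating $\gamma$. If $\rho=1$, it can only be $\lambda_{\max}(Z)$. If $\rho<1$ and $u$ is a unit eigenvector of $S$ for an eigenvalue of modulus $\rho$, it must satisfy $\gamma>\lambda_{\max}(Z)$ and*
$$h(\gamma):=u^*W(\gamma I-Z)^{-1}Wu-u^*Wu=0. \tag{24}$$

*(ii) Suppose $S$ has only one eigenvalue of modulus $\rho$, counted with algebraic multiplicity. Then so does $T$; let $t$ be a left eigenvector of $T$ for it. An accelerating $\gamma$ exists, and gives $r\le\rho\mu$, in each of the following cases:*

- *(a) the equation is (2);*
- *(b) the equation is (1) and $\|A\|\le\frac12$;*
- *(c) the equation is (1), and the smallest eigenvalue of $Y_L$ is simple, with an eigenvector not orthogonal to $t$.*

PROOF. First let $\rho=1$. Then $\mathcal T\ne\mathbb C^n$, so (21) requires $\gamma I-Z$ to be positive semidefinite and singular. This proves (i). In (ii), Lemma 11(iii) gives the statement about $T$, and $\mathcal T=t^\perp$. In case (c), condition (21) therefore holds for $\gamma=\lambda_{\max}(Z)$, and $r\le\mu$. In case (b), Lemma 5 gives $\rho=\tau$ and $\rho(A)=\|A\|$. So $\gamma=\beta$ has $r=\mu^2\le\mu$ by Theorem 8.

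Now let $\rho<1$. Then $T=W^{-1}S^*W$ and $\mathcal T=\mathbb C^n$. An accelerating $\gamma$ satisfies $\gamma I>Z$, by Theorem 12 for (1) and because $Z\le0$ for (2). Lemma 4 gives
$$u^*M_ku=s^k\rho^{2k}h(\gamma),$$
so $r<\rho^2$ forces $h(\gamma)=0$. Since $Wu\ne0$, the function $h$ is strictly decreasing for $\gamma>\lambda_{\max}(Z)$. This proves (i).

For (ii), let $\lambda$ be the dominant eigenvalue of $S$, and $uw^*$ its spectral projector. Then $S^k=\lambda^kuw^*+D_k$ with $\limsup\|D_k\|^{1/k}\le\mu$. Suppose $\gamma>\max\{0,\lambda_{\max}(Z)\}$ and $h(\gamma)=0$. In the expansion of $S^{*k}M_0S^k$, the term $\rho^{2k}h(\gamma)ww^*$ then vanishes. By Lemma 4, $\gamma I$ is admissible and $r\le\rho\mu$.

It remains to find such a zero. Since $h(\gamma)\to-u^*Wu<0$ as $\gamma\to\infty$, we need only one $\gamma>\max\{0,\lambda_{\max}(Z)\}$ with $h(\gamma)\ge0$.

In cases (a) and (b), take $\gamma_1=u^*X_Lu=1/(1+s\rho^2)>\frac12$. We have $Z\le0$ in case (a). In case (b) we have $Z\le(1-\beta)I\le\frac12I$, by Theorem 1(iii) applied to $A^*$. So $\gamma_1I>Z$, and (8) gives $h(\gamma_1)\ge u^*(X_L-\gamma_1I)u=0$.

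In case (c), the relation $T^*Wu=\lambda Wu$ shows that $Wu$ is a multiple of $t$. Hence $h(\gamma)\to+\infty$ as $\gamma\downarrow\lambda_{\max}(Z)\ge0$. □

The hypotheses in (ii) can always be met after a small perturbation that preserves $\rho$.

**Proposition 14** *Fix one of the two equations and a number $\rho_0>0$. Among the matrices $A\in\mathbb C^{n\times n}$ for which $X_L$ exists and $\rho=\rho_0$, those having an accelerating $\gamma$ with $r\le\rho\mu$ are dense.*

PROOF. For $n=1$, Theorem 13(ii) always applies. Let $n\ge2$, and put $J=Y_L^{1/2}TY_L^{-1/2}$. The dual equation gives
$$Y_L=(I+sJ^*J)^{-1},\qquad A=Y_L^{1/2}J^*Y_L^{1/2}. \tag{25}$$
Conversely, take any nearby $J$ with $\rho(J)=\rho_0$. Then (25) defines a nearby $A$ and a positive definite solution of its dual equation. This solution is the maximal one, by Theorem 1. It is therefore enough to perturb $J$.

After a unitary similarity, $J$ is lower triangular with first row $\lambda e_1^T$, where $|\lambda|=\rho_0$. Let $B\in\mathbb C^{(n-1)\times n}$ consist of the other rows. Perturb the other diagonal entries so that their moduli are below $\rho_0$. For all $B$ near the resulting one, $\lambda$ is simple and strictly dominant, with left eigenvector $e_1$.

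The determinant of
$$[\,e_1,\ (J^*J)e_1,\ \ldots,\ (J^*J)^{n-1}e_1\,]$$
is a polynomial in the real and imaginary parts of $B$. It is not identically zero. Indeed, $J^*J=\rho_0^2e_1e_1^T+B^*B$ is irreducible tridiagonal when $b_{ii}=b_{i,i+1}=1$ and the other entries of $B$ vanish.

After a further small perturbation, then, $e_1$ is a cyclic vector for $J^*J$. By (25), the eigenvalues of $Y_L$ are simple, and none of its eigenvectors is orthogonal to $t=Y_L^{1/2}e_1$. The eigenvalues of $S$, $T$ and $J$ have the same moduli, so Theorem 13(ii) applies in case (a) or (c). □

## 5 Examples

The following examples are computed exactly.

**Example 1.** For (1), let $A$ be the direct sum of the $1\times1$ matrix $[\frac12]$ and one half of the nilpotent Jordan block of order $n-1\ge2$. This matrix is not normal, but $\rho(A)=\|A\|=\frac12$. Here $\rho=1$ and $\eta=0$. From $X_0=I$, the error in the $(1,1)$ entry has modulus $1/(2k+2)$. From $X_0=\frac12I$, the iteration reaches $X_L$ in at most $n$ steps, by Theorem 8.

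**Example 2.** Let
$$A=\begin{bmatrix}a&\delta\\0&0\end{bmatrix},$$
where $a>0$, with $a<\frac12$ for (1), and $\delta\ge0$ is small. Take $X_0=\beta I$. An eigenvalue $\lambda$ of $S$ satisfies $\det(A-\lambda I+s\lambda^2A^*)=0$. This gives
$$\frac{\rho}{1+s\rho^2}=\frac a{1-s\delta^2},\qquad\text{while}\qquad\frac\tau{1+s\tau^2}=\sqrt{a^2+\delta^2}.$$
The second quantity exceeds the first by $(\frac1{2a}-sa)\delta^2+O(\delta^4)$. So $\tau-\rho$ has exact order $\delta^2$, and the exponent in Theorem 10(ii) cannot be raised. The rate is $0$ for $\delta=0$, but it is $\rho^2$ for every small $\delta>0$.

**Example 3.** For (1), let
$$A=\frac18\begin{bmatrix}3&2\\0&3\end{bmatrix}.$$
Here $\|A\|=(1+\sqrt{10})/8>\frac12$, so $\beta$ is not available. One checks that
$$X_L=\frac1{16}\begin{bmatrix}13&-3\\-3&9\end{bmatrix},\quad Z=\frac1{16}\begin{bmatrix}7&3\\3&3\end{bmatrix},\quad S=\frac16\begin{bmatrix}3&3\\1&5\end{bmatrix},\quad T=\frac16\begin{bmatrix}5&1\\3&3\end{bmatrix}.$$
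Thus $\rho=1$, $\mu=\frac13$ and $t=(3,1)^T$. The largest eigenvalue of $Z$ is
$$\gamma=\frac{5+\sqrt{13}}{16},$$
with eigenvector $z=(3,\sqrt{13}-2)^T$, and $t^*z\ne0$. By Theorem 13, $X_0=\gamma I$ gives $r\le\frac13$, and no other admissible scalar matrix gives linear convergence. Note that $\gamma I$ does not agree with $X_L$ on the dominant eigenvector $(1,1)^T$ of $S$.

Moreover, $WT=\frac13W$ and $N_kT^kz=0$, so $E_kT^kz=3^{-k}Wz\ne0$. Since $T^kz$ is bounded, $r=\frac13$. The bounds on $r$ in Theorems 12 and 13 are therefore attained.

## 6 Conclusions

For the minus equation, and for the plus equation with $\|A\|\le\frac12$, the initial matrix $\beta I$ always gives linear convergence, and the order of the error is known exactly. When $\rho>0$, the rate is better than $\rho^2$ precisely when $\rho(A)=\|A\|$. Near a noncritical matrix with this property, the slow component of the error has a coefficient of at most first order in the distance. The coefficient is of at most second order if the largest singular value is simple.

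For a plus equation with a positive definite solution, (21) describes all admissible initial matrices that give linear convergence. For either equation, at most one admissible scalar initial matrix improves on $\rho^2$. One exists for a dense set of complex matrices $A$ at each level $\rho>0$, including the critical level. This scalar is described through $X_L$ and $Y_L$. We do not give an inexpensive way to compute it, and we do not claim that it makes the fixed-point iteration faster than Meini's algorithm for general $A$.
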